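\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\uvec}{\mathbf{u}}
\newcommand{\vvec}{\mathbf{v}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Gini minimization and $k$-means:\\ removing weights and extra centers in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The excess Gini impurity of a partition is its impurity minus that of the individual attribute values. Laber and Murtinho reduced its minimization to $k$-means in pseudo-polynomial time. We give a polynomial-time reduction. For every fixed $\eps>0$, weighted Euclidean $k$-means with $n$ points and weights written in binary reduces, with a loss of a factor $1+\eps$, to a constant number of unweighted instances of the same dimension. These have $O(n^2)$ points, or $O(k\log^2 n)$ points if randomization is allowed. Hence excess Gini impurity and Euclidean $k$-means have the same approximation threshold. The construction also removes polynomially many extra centers. For some $\delta=\delta(\eps)>0$, any $\alpha$-approximation for Euclidean $k$-means that opens $k+N^\delta$ centers on $N$ points yields a randomized $(1+\eps)\alpha$-approximation that opens $k$.
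\end{abstract}

\section{Introduction}

To grow a decision tree, one repeatedly picks an attribute and groups its values into branches, so that each branch is dominated by few classes. CART \cite{Breiman} scores a branch with $u_i$ examples of class $i$ by its weighted Gini impurity
\[
Gini(\uvec)=\|\uvec\|_1-\frac{\|\uvec\|_2^2}{\|\uvec\|_1},
\]
and looks for the grouping of smallest total score.

Laber and Murtinho \cite{LM} connected this problem with $k$-means clustering. In one direction they derived hardness results for Gini from those for $k$-means. In the other they replaced each attribute value by one point per example, which can take time exponential in the length of the input. For fixed $k$ they recovered polynomial time by modifying one particular algorithm. This leaves open whether every approximation algorithm for $k$-means gives one for Gini minimization.

We show that it does, with an arbitrarily small loss. The obstacle is that the counts act as weights of exponential size, so our main result is a method for removing weights from $k$-means. The method identifies the price of one center in a given instance. With one more step, it also turns algorithms that open too many centers into true approximation algorithms.

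\section{Connections between Gini minimization and unweighted $k$-means}

An instance of the Gini problem ($k$-PMWGP in \cite{LM}) consists of an integer $k$ and a collection $V$ of $n$ nonzero vectors in $\mathbb{Z}_{\ge0}^d$, written in binary. For a partition ${\cal P}$ of $V$ into at most $k$ groups $V_i$, the two goals considered in \cite{LM} are to minimize
\begin{equation}\label{eq:goal1}
Gini({\cal P})=\sum_i Gini\Big(\sum_{\vvec\in V_i}\vvec\Big)
\end{equation}
and to minimize the \emph{excess impurity}
\begin{equation}\label{eq:goal2}
Gini({\cal P})-\sum_{\vvec\in V}Gini(\vvec).
\end{equation}
An $\alpha$-approximation for (\ref{eq:goal2}) is also one for (\ref{eq:goal1}). The weaker goal (\ref{eq:goal1}) has a simple $3$-approximation \cite{CL}.

In \emph{weighted $k$-means} we are given a set $X$ of $n$ points in $\Q^d$ with positive rational weights $w$. We seek a set $C\subset\R^d$ of at most $k$ centers that minimizes
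\[
\cost(X,C)=\sum_{x\in X}w(x)\,\dist(x,C)^2 .
\]
We write $\OPT$ for the minimum. In \emph{unweighted} $k$-means all weights are $1$. Points may be repeated, but every copy is listed. For a weighted set $S$ with centroid $\mu$, let $\Delta(S)=\sum_{x\in S}w(x)\|x-\mu\|^2$. The link between the problems is the following identity \cite{Chou,LM}.

\begin{lemma}\label{lem:gini}
Map each $\vvec\in V$ to the point $\vvec/\|\vvec\|_1$ with weight $\|\vvec\|_1$. Then the excess impurity of any partition equals $\sum_i\Delta(V_i)$.
\end{lemma}
\begin{proof}
A group $S$ with centroid $\mu$ contributes $\sum_{x\in S}w(x)\|x\|^2-w(S)\|\mu\|^2=\Delta(S)$.
\end{proof}

So far weights have been handled one algorithm at a time. Local search \cite{Kanungo} and coreset constructions \cite{CSS} accept them, and sampling schemes can be adapted to them \cite{LM,PS}. Charikar and Hu \cite{CH}, who need weighted $k$-means as a subroutine, note that the improved ratio of \cite{ANSW} was obtained for the unweighted problem. For constraint satisfaction, weights are known not to affect approximability \cite{CST}. We know of no such result for $k$-means.

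Extra centers have been studied more. Li and Svensson \cite{LS} showed for $k$-median that $c$ extra centers can be removed in time $n^{O(c/\eps)}$. Recent algorithms for $k$-median \cite{CGLSS} and $k$-means \cite{CCGGLW} open $O_\eps(\log n)$ extra centers, and treat separately the instances on which this matters.

We prove the following three results. The notation $O_\eps(\cdot)$ hides factors that depend only on $\eps$.

\begin{theorem}\label{thm:main}
Fix $\eps\in(0,1)$. There is a polynomial-time algorithm that, given a weighted $k$-means instance with $n$ points in $\Q^d$, builds $O(\eps^{-5})$ unweighted instances in $\Q^d$. Given an $\alpha$-approximate solution of each, for any $\alpha\ge1$, it returns a $(1+\eps)\alpha$-approximate solution of the original instance. It has two versions:
\begin{itemize}
\item[(a)] a deterministic one, whose instances have $O_\eps(n^2)$ points;
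\item[(b)] a randomized one, which succeeds with probability at least $9/10$ and whose instances have $O_\eps(k\log^2n)$ points.
\end{itemize}
The new instances may ask for more than $k$ centers. If polynomially many instances are allowed, each asks for at most $3k$.
\end{theorem}

The \emph{approximation threshold} of a problem is the infimum of the ratios that polynomial-time algorithms achieve for it.

\begin{theorem}\label{thm:threshold}
The Gini problem with goal (\ref{eq:goal2}), weighted Euclidean $k$-means and unweighted Euclidean $k$-means have the same approximation threshold. This holds for deterministic and for randomized algorithms.
\end{theorem}

\begin{theorem}\label{thm:extra}
For every $\eps\in(0,1)$ there is a $\delta>0$ with the following property. Let $\alpha\ge1$, and suppose that a polynomial-time algorithm for unweighted Euclidean $k$-means on $N$ points returns at most $k+N^\delta$ centers, of cost at most $\alpha$ times the optimum for $k$ centers. Then weighted Euclidean $k$-means, and hence the Gini problem with either goal, has a randomized polynomial-time $(1+\eps)\alpha$-approximation.
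\end{theorem}

Thus the algorithms of \cite{ANSW,CEMN,Anand}, and any future ones, apply to Gini minimization without change. The reductions preserve the dimension, so the approximation schemes of \cite{CKM,FRS} apply when the number of classes is fixed. We do not determine the common threshold, and for goal (\ref{eq:goal1}) we obtain only an upper bound.

\begin{proof}[Proof of Theorem \ref{thm:threshold} from Theorem \ref{thm:main}]
Lemma \ref{lem:gini} reduces goal (\ref{eq:goal2}) to weighted $k$-means, and Theorem \ref{thm:main}(a) reduces that to unweighted $k$-means. To close the cycle, scale an unweighted instance so that its points $y$ are integral and lie in $[-U,U]^d$, for an integer $U\ge1$. Map $y$ to $(U\mathbf 1+y,\,U\mathbf 1-y)\in\mathbb{Z}_{\ge0}^{2d}$. All these vectors have $\ell_1$ norm $2dU$. By Lemma \ref{lem:gini}, the excess impurity of a partition is its $k$-means cost divided by $dU$.
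\end{proof}

\section{Removing the weights}

Rounding the weights is not enough. Take many distant pairs of points, where the $i$th pair has weights $4^{-i}$ and diameter $2^i$. Every pair costs the same to merge, so none can be neglected. Here each pair can be rescaled on its own. In general, however, each scale interacts with the next, and separating them requires additional centers.

We first find a number $h$ such that $o(h)$ additional centers can be removed at negligible cost. We then show that separating the scales needs only that many. The tools come from several sources: the rerouting argument of local search \cite{Arya}, radii in the style of Mettu and Plaxton \cite{MP}, sampling in proportion to cost \cite{FL}, and shifting \cite{Baker}. The idea of forcing open the centers that a random shift treats badly is due to Cohen-Addad, Feldmann and Saulpic \cite{CFS}.

Throughout, $\eta=\Theta(\eps)$ is a sufficiently small power of $1/2$, and $O(\cdot)$ hides only absolute constants. Logarithms are to base $2$. We assume that $X$ has more than $k$ distinct points. We use two standard facts about a weighted set $S$ with centroid $\mu$. First,
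\begin{equation}\label{eq:axis}
\sum_{x\in S}w(x)\|x-c\|^2=\Delta(S)+w(S)\|\mu-c\|^2\quad\text{for all }c.
\end{equation}
Second \cite{IKI}, for each $r\ge1$ some $r$ points of $S$, possibly repeated, have an average $z$ with
\begin{equation}\label{eq:inaba}
w(S)\|z-\mu\|^2\le\Delta(S)/r .
\end{equation}
Indeed, equality holds in expectation when the points are drawn independently in proportion to weight.

\subsection{The price of a center}

Single-swap local search with centers among the input points is a constant-factor approximation \cite{Kanungo}. Its analysis applies to weighted points, viewed as multisets, and its running time is polynomial in the binary input length. We therefore start from a partition into $k$ nonempty clusters of cost $\Lambda$, where $\OPT\le\Lambda\le\kappa\,\OPT$ and $\kappa$ is an absolute constant. This solution is always a candidate for the output, so we may assume that $\alpha<\kappa$. Additive errors of $O(\eta\Lambda)$ are then harmless.

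\begin{lemma}\label{lem:ward}
We can compute $h\in\{1,\dots,k\}$ and a partition of $X$ into $k-h+1$ clusters $P_i$, with weights $W_i$ and centroids $\mu_i$, such that $\sum_i\Delta(P_i)\le2\Lambda$ and the following holds. With $\lambda=\Lambda/h$ and $\rho_i=\sqrt{\lambda/W_i}$,
\[
\|\mu_i-\mu_j\|>\max(\rho_i,\rho_j)\qquad(i\ne j).
\]
\end{lemma}
\begin{proof}
We run Ward's method \cite{Ward} from the initial partition. Merging clusters $1$ and $2$ raises the cost by $D_{12}=\frac{W_1W_2}{W_1+W_2}\|\mu_1-\mu_2\|^2$, and we always merge the cheapest pair. The cost of merging their union with a third cluster is
\[
\frac{(W_1+W_3)D_{13}+(W_2+W_3)D_{23}-W_3D_{12}}{W_1+W_2+W_3}\ge D_{12},
\]
so successive merges never get cheaper. Perform the $t$th merge only if it costs at most $\Lambda/t$, and let $h-1$ be the number performed before stopping. If $h>1$, each of them costs at most $\Lambda/(h-1)$, so together they cost at most $\Lambda$. Every remaining pair has $\lambda<D_{ij}\le\min(W_i,W_j)\|\mu_i-\mu_j\|^2$.
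\end{proof}

The next lemma says that a center is worth about $\lambda$ at most.

\begin{lemma}\label{lem:slack}
From any set $C$ of $k+t$ centers we can delete $t$ centers, in polynomial time, while raising $\cost(X,C)$ by at most $\frac th\,(16\Lambda+2\,\cost(X,C))$.
\end{lemma}
\begin{proof}
Let $t\ge1$, and let $c_i$ be a center nearest to $\mu_i$. At least $h+t-1\ge\max(h,t)$ centers are not among the $c_i$. If one of them is deleted, each point $x\in P_i$ that it served can go to $c_i$, and
\[
\|x-c_i\|\le\|x-\mu_i\|+\dist(\mu_i,C)\le2\|x-\mu_i\|+\dist(x,C).
\]
The total cost of rerouting all points in this way is at most $16\Lambda+2\,\cost(X,C)$. Delete the $t$ such centers whose points are cheapest to reroute.
\end{proof}

From now on it suffices to find $k+O(\eta h)$ centers. Note that $h$ may be much smaller than $k$, so we cannot afford an error of $\eta\lambda$ in every cluster.

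\subsection{Anchors and satellites}

Let $Q_i=\{x\in P_i:\|x-\mu_i\|\le\eta\rho_i\}$. Let $a_i$ be the centroid of $Q_i$, or $\mu_i$ if $Q_i$ is empty. We define a weighted instance $Y$ in which every point $x$ has a \emph{scale} $s(x)$ and an anchor $a(x)$:
\begin{itemize}
\item the \emph{anchor} $a_i$ has weight $w(Q_i)+\eta W_i$ and scale $\rho_i$, and is its own anchor;
\item each $x\in P_i\setminus Q_i$ is a \emph{satellite}, with its original weight, scale $\|x-\mu_i\|$ and anchor $a_i$.
\end{itemize}
Let $A$ be the set of anchors, so $|A|=k-h+1$. Put $\Phi=\sum_i\Delta(Q_i)$, so $0\le\Phi\le2\Lambda$. Since $\|a_i-\mu_i\|\le\eta\rho_i$, we have the following properties.
\begin{itemize}
\item[P1] Distinct anchors satisfy $\|a-b\|\ge\frac12\max(s(a),s(b))$. Every anchor has $\eta\lambda\le w(a)s(a)^2\le2\lambda$.
\item[P2] Every point has $s(a(x))\le s(x)/\eta$ and $\|x-a(x)\|\le2s(x)$.
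\item[P3] The sum of $w(x)s(x)^2$ over the satellites is at most $2\Lambda$.
\end{itemize}

\begin{lemma}\label{lem:contract}
Every $C$ satisfies $\cost(X,C)\le\Phi+\cost(Y,C)$. An optimal solution $C^*$ for $X$ satisfies $\Phi+\cost(Y,C^*)\le\OPT+O(\eta\Lambda)$.
\end{lemma}
\begin{proof}
For the first claim, serve $Q_i$ by the center nearest to $a_i$ and use (\ref{eq:axis}).

For the second, let $c_i\in C^*$ be nearest to $a_i$, and let $e_i=\|a_i-c_i\|$. We have $W_i\|a_i-\mu_i\|^2\le2\Delta(P_i)$. This follows from (\ref{eq:axis}) if $w(Q_i)\ge W_i/2$. Otherwise half of the weight of $P_i$ is farther from $\mu_i$ than $a_i$ is. We also have $W_i\,\dist(\mu_i,C^*)^2\le2\Delta(P_i)+2\,\cost(P_i,C^*)$. Together these give $\sum_iW_ie_i^2\le20\Lambda$. By (\ref{eq:axis}),
\[
\Phi+\cost(Y,C^*)=\OPT+\eta\sum_iW_ie_i^2+\sum_iE_i,\qquad
E_i=\sum_{x\in Q_i}w(x)\big(\|x-c_i\|^2-\dist(x,C^*)^2\big).
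\]
Points of $Q_i$ are within $2\eta\rho_i$ of $a_i$. Hence
\[
E_i\le8\eta W_i\rho_i(e_i+2\eta\rho_i)=O(\eta)(\lambda+W_ie_i^2).
\]
It remains to show that only $O(h)$ of the $E_i$ are nonzero.

The open balls of radius $\rho_i/4$ around the $a_i$ are disjoint, by P1. If $e_i\le\rho_i/8$ and the $i$th ball contains only one center, then $c_i$ is a nearest center for all of $Q_i$, and $E_i=0$. Each index with $e_i>\rho_i/8$ has $W_ie_i^2>\lambda/64$, so there are $O(h)$ of them. Thus $k-O(h)$ balls contain a center, and only $O(h)$ balls contain two or more.
\end{proof}

By P1, if $C$ has cost $O(\Lambda)$ on the anchors, then for every $\gamma>0$
\begin{equation}\label{eq:far}
\big|\{a\in A:\dist(a,C)\ge\gamma\,s(a)\}\big|=O\big(h/(\eta\gamma^2)\big).
\end{equation}
Call $C$ \emph{covering} if $\dist(a,C)\le s(a)/\eta$ for every anchor. By P2, a covering set satisfies
\begin{equation}\label{eq:cover}
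\dist(x,C)\le2\eta^{-2}s(x)\quad\text{for every point }x.
\end{equation}
To \emph{complete} $C$ is to add to it the anchors that violate the covering condition. By (\ref{eq:far}), this adds $O(\eta h)$ centers when the cost is $O(\Lambda)$.

\subsection{Tokens}

Given a quantum $q$, we replace each satellite $x$ by $\nu_x$ copies of weight $q/s(x)^2$, called \emph{tokens}. They have the same position, scale and anchor as $x$. Let $Z$ consist of the anchors and the tokens, and let $M$ be the number of tokens. With $m_x=w(x)s(x)^2/q$, the two versions of the algorithm choose:
\begin{itemize}
\item[(a)] $q=\eta^5\Lambda/n$ and $\nu_x=\lfloor m_x\rfloor$;
\item[(b)] $q=\lambda/(K\lceil\log n\rceil)$ for a large $K=K(\eps)$, and independent $\nu_x\in\{\lfloor m_x\rfloor,\lceil m_x\rceil\}$ with mean $m_x$.
\end{itemize}
In both cases $q\le\eta\lambda$, so every point of $Z$ has $w(x)s(x)^2\ge q$. Properties P1 and P2, and hence (\ref{eq:far}) and (\ref{eq:cover}), hold for $Z$.

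A \emph{witness} is a covering set $C$ with
\[
|C|\le k+O(\eta h)\qquad\text{and}\qquad\Phi+\cost(Z,C)\le\OPT+O(\eta\Lambda).
\]
Let $L=c_1\eta^{-11}$ for a large absolute constant $c_1$. Let $\cal F$ be the family of covering sets obtained from $A$ by deleting at most $Lh$ anchors and adding at most $Lh$ centers, each an average of $1/\eta$ points of $Y$.

\begin{lemma}\label{lem:tokens}
The following hold always in version (a), and with probability at least $9/10$ in version (b): $Mq\le3\Lambda$, a witness exists, and $\cost(Y,C)\le\cost(Z,C)+4\eta\Lambda$ for all $C\in\cal F$.
\end{lemma}
\begin{proof}
Let $C_0$ be the completion of $C^*$. For covering $C$,
\[
\cost(Z,C)-\cost(Y,C)=\sum_x(\nu_x-m_x)\,q\,f_x,\qquad f_x=\frac{\dist(x,C)^2}{s(x)^2}\le4\eta^{-4},
\]
where $x$ ranges over the satellites. In version (a) this sum lies in $[-4\eta\Lambda,0]$, and $Mq\le2\Lambda$ by P3.

In version (b) the terms are independent, have mean zero and are bounded by $4\eta^{-4}q$. By P3 their total variance is at most $32\eta^{-8}q\Lambda$. By Bernstein's inequality, the sum exceeds $\eta\Lambda$ in absolute value with probability at most
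\[
2\exp\big(-\eta^{10}\Lambda/(80q)\big)\le2\exp\big(-\eta^{10}Kh\log n/80\big).
\]
Since $Y$ has at most $2n$ points, $|{\cal F}|\le n^{O_\eps(h)}$. For large $K$, a union bound covers all of $\cal F$, the set $C_0$, and the choice $f\equiv1$, which bounds $Mq$.

In both versions $C_0$ is a witness, by Lemma \ref{lem:contract}.
\end{proof}

If $Mq>3\Lambda$, the algorithm stops and returns the initial solution. From now on we assume the conclusions of Lemma \ref{lem:tokens}.

\begin{lemma}\label{lem:canon}
Let $|C|\le k+O(\eta h)$ and $\cost(Z,C)=O(\Lambda)$. We can compute $\tilde C\in\cal F$ with
\[
|\tilde C|\le k+O(\eta h)\qquad\text{and}\qquad\cost(Z,\tilde C)\le\cost(Z,C)+O(\eta\Lambda).
\]
Every anchor in $C$ is also in $\tilde C$. The averages in $\tilde C$ use only tokens and anchors outside $C$.
\end{lemma}
\begin{proof}
First complete $C$. Call an anchor $a$ \emph{settled} if its nearest center is within $\eta^5s(a)$, and move that center onto $a$. By P1, distinct settled anchors have distinct nearest centers.

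Suppose that $c$ is moved onto $a$, and that $c$ was the nearest center of a point $x\ne a$. If $x$ is an anchor, then $\|x-c\|\ge s(a)/4$, so its cost grows by a factor $1+O(\eta^5)$. If $x$ is a token, then $s(a)=O(\eta^{-2})s(x)$. This follows from P2 when $a(x)=a$, and otherwise from
\[
s(a)/2\le\|a-a(x)\|\le\eta^5s(a)+2\eta^{-2}s(x)+2s(x).
\]
The distance of $x$ therefore grows by $O(\eta^3)s(x)$, and by (\ref{eq:cover}) its cost grows by $O(\eta q)$. The total increase is $O(\eta\Lambda)$.

By (\ref{eq:far}), $O(\eta^{-11}h)$ anchors are not settled. As $|A|=k-h+1$, only $O(\eta^{-11}h)$ centers are not on settled anchors. Assign every point of $Z$ to a nearest center. Replace each of these remaining centers by the best average of $1/\eta$ points of its cluster, or delete it if its cluster is empty. By (\ref{eq:axis}) and (\ref{eq:inaba}), the cost grows by a factor of at most $1+\eta$. These clusters contain no settled anchor. Finally, complete the set again.
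\end{proof}

\subsection{Layers}

We now build the unweighted instances. The construction takes as a parameter a set $A_f\subseteq A$ of \emph{frozen} anchors. This set is empty for Theorem \ref{thm:main} and is used in Section \ref{sec:extra}.

\begin{lemma}\label{lem:layers}
Suppose that some witness contains $A_f$. We can compute $\omega>0$ and $\eta^{-5}$ unweighted instances $(X_r,k_r)$ in $\Q^d$, each with $O_\eps\big((M+|A\setminus A_f|)\lambda/q\big)$ points, such that for at least one $r$:
\begin{itemize}
\item[(i)] some set $C'$ of at most $k_r$ centers has $\Phi+\omega\,\cost(X_r,C')\le\OPT+O(\eta\Lambda)$;
\item[(ii)] from any $C'$ with $|C'|\le k_r+\eta h$ and $\omega\,\cost(X_r,C')\le2\kappa\Lambda$, we can compute $C$ with $|C|\le k+O(\eta h)$ and $\cost(Z,C)\le\omega\,\cost(X_r,C')+O(\eta\Lambda)$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Construction.} Let $G=\eta^{-4}$, $J=\eta^{-5}$, $\Gamma=G^{J-1}$ and $\omega=\eta q/\Gamma^2$. The \emph{level} of a point $x\in Z$ is $\lfloor\log_Gs(x)\rfloor$. Fix a shift $r\in\{0,\dots,J-1\}$. A point is a \emph{border} point if its level is congruent to $r$ modulo $J$. Let $B$ consist of the frozen anchors and the border anchors.

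For $j\in\mathbb Z$, \emph{layer $j$} consists of the tokens and non-frozen anchors whose level is strictly between $r+jJ$ and $r+(j+1)J$. Only nonempty layers are considered. With $\sigma_j=G^{r+jJ+1}$, the scales in layer $j$ lie in $[\sigma_j,\Gamma\sigma_j)$, and those in lower layers are below $\eta^4\sigma_j$. By P2, the anchor of a point in layer $j$ is in $B$ or in a layer $i\le j$.

Let $F_j$ consist of $B$ and the anchors of the layers below $j$. For each point of layer $j$ take a nearest point of $F_j$, if $F_j$ is nonempty. Among the points taken, choose a maximal subset $N_j$ with pairwise distances greater than $2\eta\sigma_j$. We call its elements \emph{proxies}. Every $x$ in layer $j$ satisfies
\begin{equation}\label{eq:proxy}
\dist(x,N_j)\le\dist(x,F_j)+2\eta\sigma_j.
\end{equation}

The $j$th \emph{block} of $X_r$ contains
\begin{itemize}
\item $\lfloor w(x)\sigma_j^2/\omega\rfloor$ copies of $x/\sigma_j$, for each $x$ in layer $j$;
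\item $\lceil\lambda/(\eta^3\omega)\rceil$ copies of $p/\sigma_j$, for each $p\in N_j$.
\end{itemize}
Since $w(x)s(x)^2\ge q$, we have $w(x)\sigma_j^2/\omega\ge1/\eta$. So rounding down loses at most an $\eta$ fraction of each weight. Translate the blocks along the first axis until they are more than $2\sqrt{2\kappa\Lambda/\omega}$ apart. Finally, for a large absolute constant $c_0$, set
\[
t_0=\lfloor c_0\eta h\rfloor,\qquad k_r=k+t_0-|B|+\sum_j|N_j| .
\]
There are no more proxies than points in layers, and each of either kind has $O_\eps(\lambda/q)$ copies. This gives the size bound.

Both directions use the following estimate. If $x$ is in layer $j$, $u\ge0$ and $\dist(x,F_j)\le u+\eta\sigma_j$, then
\begin{equation}\label{eq:star}
w(x)(u+3\eta\sigma_j)^2\le(1+O(\eta))\,w(x)u^2+
\begin{cases}O(\eta q)&\text{if $x$ is a token},\\0&\text{if $x$ is an anchor}.\end{cases}
\end{equation}
For a token, use $(u+v)^2\le(1+\eta)u^2+(1+1/\eta)v^2$ and $w(x)\sigma_j^2\le q$. For an anchor, P1 gives $\dist(x,F_j)\ge\sigma_j/2$, and so $u\ge\sigma_j/4$.

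\medskip\noindent\emph{Choice of the shift.} Let $C_1\supseteq A_f$ be a witness. For $c\in C_1$ fix a nearest anchor $\pi(c)$. Obtain $C_2$ by moving $c$ onto $\pi(c)$ whenever $\pi(c)$ is a border anchor, and then adding the border anchors that are still missing. Then $B\subseteq C_2$. If $c$ is the center of $C_1$ nearest to $x$, then
\begin{equation}\label{eq:move}
\|x-\pi(c)\|\le\|x-c\|+\|c-a(x)\|\le2\,\dist(x,C_1)+\|x-a(x)\|.
\end{equation}

Choose $r$ uniformly at random, so that each point is a border point with probability $1/J$. We bound three expectations.
\begin{itemize}
\item The squares of the right side of (\ref{eq:move}) have weighted sum $O(\Lambda)$. So the moves raise the cost by $O(\Lambda/J)$ in expectation.
\item An anchor $a$ outside the image of $\pi$ has $\dist(a,C_1)\ge s(a)/4$, by P1. So by (\ref{eq:far}) the expected number of added anchors is $O(h/(\eta J))$.
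\item The expected number of border tokens is $M/J\le3\Lambda/(qJ)$.
\end{itemize}
By Markov's inequality, some $r$ meets all three bounds within a factor $4$. Fix this $r$. Then $|C_2|\le k+t_0$ and $\cost(Z,C_2)\le\cost(Z,C_1)+O(\eta\Lambda)$, and there are $O(\eta^5\Lambda/q)$ border tokens. By (\ref{eq:cover}) and (\ref{eq:move}), every point has $\dist(x,C_2)\le5\eta^{-2}s(x)$.

\medskip\noindent\emph{Proof of (i).} Assign each point of a layer to a nearest center of $C_2$. Give each center of $C_2\setminus B$ that is used to the lowest layer containing a point assigned to it. In block $j$, open the images of the proxies $N_j$ and of the centers given to layer $j$. At most $k_r$ centers are opened, and the proxies cost nothing.

Let $x$ be in layer $j$, and suppose that its center $c$ was not given to layer $j$. Then either $c\in B$, or $c$ also serves a point $y$ of a lower layer. In the second case $a(y)\in F_j$ and
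\[
\|c-a(y)\|\le6\eta^{-2}s(y)\le\eta\sigma_j .
\]
In both cases $\dist(x,F_j)\le\|x-c\|+\eta\sigma_j$. By (\ref{eq:proxy}), $\dist(x,N_j)\le\|x-c\|+3\eta\sigma_j$. Summing (\ref{eq:star}) with $u=\|x-c\|$ shows that $\omega$ times the cost of this solution is at most $\cost(Z,C_2)+O(\eta\Lambda)$.

\medskip\noindent\emph{Proof of (ii).} Every point of $X_r$ is within $\sqrt{2\kappa\Lambda/\omega}$ of $C'$, so no center serves two blocks. Let $C'_j$ be the centers serving block $j$, mapped back to the original coordinates. For a point or proxy $x$ of layer $j$, put $u(x)=\dist(x,C'_j)$. Summing over the points of all layers,
\begin{equation}\label{eq:sumu}
\sum_xw(x)u(x)^2\le(1+2\eta)\,\omega\,\cost(X_r,C')=O(\Lambda).
\end{equation}

A proxy $p\in N_j$ with $u(p)>\eta\sigma_j$ contributes more than $\lambda/\eta$ to $\omega\,\cost(X_r,C')$. So there are $O(\eta h)$ such proxies in all. For every other proxy, discard its nearest center in $C'_j$. The discarded centers are distinct, since the proxies of a layer are more than $2\eta\sigma_j$ apart.

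Let $C$ consist of $B$, the centers of the sets $C'_j$ that were not discarded, and the anchors $a$ in layers that have $u(a)>s(a)/\eta$. By P1 and (\ref{eq:sumu}), there are $O(\eta h)$ anchors of the last kind. Hence
\[
|C|\le|B|+k_r-\sum_j|N_j|+O(\eta h)=k+O(\eta h).
\]

We claim, by induction on $j$, that every point $x$ of layer $j$ has $\dist(x,C)\le u(x)+2\eta\sigma_j$, and that every anchor $a$ of layer $j$ has $\dist(a,C)\le2s(a)/\eta$. If the center of $C'_j$ nearest to $x$ was kept, then $\dist(x,C)\le u(x)$. Otherwise that center is within $\eta\sigma_j$ of some $p\in F_j$. Either $p\in B\subseteq C$, or by induction $\dist(p,C)\le2s(p)/\eta\le\eta\sigma_j$. This proves the first bound. The second follows, because an anchor with $u(a)>s(a)/\eta$ belongs to $C$.

When the center nearest to $x$ was discarded, we also have $\dist(x,F_j)\le u(x)+\eta\sigma_j$, so (\ref{eq:star}) applies. With (\ref{eq:sumu}), the layers therefore cost at most $\omega\,\cost(X_r,C')+O(\eta\Lambda)$. The anchors in $B$ cost nothing. By the claim and P2, a border token $x$ is within $3\eta^{-2}s(x)$ of $C$, so it costs at most $9\eta^{-4}q$. The border tokens thus cost $O(\eta\Lambda)$ in total.
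\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Lemma \ref{lem:layers} with $A_f=\emptyset$. In version (a), both $M$ and $\lambda/q$ are $O_\eps(n)$. In version (b), $M=O_\eps(k\log n)$ and $\lambda/q=O_\eps(\log n)$. This gives the stated sizes. All scales are handled through their squares, which are rational, so the construction runs in polynomial time.

For the good shift $r$, part (i) shows that an $\alpha$-approximate solution $C'$ has
\begin{equation}\label{eq:oracle}
\omega\,\cost(X_r,C')\le\alpha\big(\OPT-\Phi+O(\eta\Lambda)\big)\le2\kappa\Lambda .
\end{equation}
Apply part (ii) and then Lemma \ref{lem:canon}. By Lemmas \ref{lem:tokens} and \ref{lem:contract}, the result is a set of at most $k+O(\eta h)$ centers whose cost on $X$ is at most
\[
\Phi+\alpha(\OPT-\Phi)+O(\eta\Lambda)\le\alpha\,\OPT+O(\eta\Lambda).
\]
Lemma \ref{lem:slack} brings the number of centers down to at most $k$, at a further cost of $O(\eta\Lambda)$. Since $\Lambda\le\kappa\,\OPT$, the total is at most $(1+\eps)\alpha\,\OPT$. The algorithm does this for every shift and returns the best solution found.

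For the last sentence of the theorem, solve block $j$ on its own with $|N_j|+b$ centers, for each $b\in\{0,\dots,k+t_0\}$ for which this number is positive. The number is at most $3k$. By dynamic programming, choose values $b_j$ with $\sum_jb_j\le k+t_0-|B|$ that minimize the total cost. The solution built in the proof of (i) has this form, so (\ref{eq:oracle}) still holds.
\end{proof}

\section{Removing extra centers}\label{sec:extra}

Lemma \ref{lem:layers}(ii) already tolerates $\eta h$ extra centers. To prove Theorem \ref{thm:extra}, we make the size of $X_r$ polynomial in $h$ and $\log n$, however large $k$ is. We do so by freezing most of the anchors. The selection rule below is an ordered version of the hitting set kernel of Fafianie and Kratsch \cite{FK}.

\begin{lemma}\label{lem:rep}
Let $j\ge1$ be fixed and let $p\ge0$ be an integer. Given a family of $j$-element sets with costs, we can select at most $(p+1)^j$ of them in polynomial time so that the following holds. If $S$ is in the family, and $U$ is disjoint from $S$ with $|U|\le p$, then some selected set is disjoint from $U$ and costs no more than $S$.
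\end{lemma}
\begin{proof}
Scan the sets in order of nondecreasing cost. Select $S$ unless some $R\subsetneq S$ already lies in $(p+1)^{j-|R|}$ selected sets. Then no set $R$ ever lies in more than $(p+1)^{j-|R|}$ selected sets, and $R=\emptyset$ gives the size bound.

Suppose that $S$ is rejected because of $R$. Each element of $U$ lies in at most $(p+1)^{j-|R|-1}$ of the $(p+1)^{j-|R|}$ sets containing $R$ that were selected earlier. So one of these sets avoids $U$.
\end{proof}

\begin{lemma}\label{lem:freeze}
In polynomial time we can compute $A_f\subseteq A$ such that $|A\setminus A_f|\le(M+h+1)^{O_\eps(1)}$ and some witness contains $A_f$.
\end{lemma}
\begin{proof}
Let $g=\eta^{-2}$ and $p=M+\lceil c_2h/\eta\rceil$, for a large absolute constant $c_2$. A \emph{summary} is either empty or a single weighted point. In the second case its position is an average of $g$ tokens, and its weight is $(1+\eta)^iw(y)$ for some token $y$ and some integer $0\le i\le\lceil\log_{1+\eta}M\rceil$. There are $(M+2)^{O_\eps(1)}$ summaries.

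For each summary $\tau$ and each $j\le g$, apply Lemma \ref{lem:rep} to the $j$-element sets $S\subseteq A$, with cost $\Delta(S\cup\tau)$. Freeze the anchors that lie in no selected set. This gives the bound on $|A\setminus A_f|$.

Now take a witness and partition $Z$ by nearest center. By P1, each part has at most one anchor $a$ at distance less than $s(a)/4$ from its center. By (\ref{eq:far}), the parts with two or more anchors therefore contain $O(h/\eta)$ anchors in total. Split these parts so that none has more than $g$ anchors. This creates $O(\eta h)$ new parts and does not increase the sum of $\Delta$ over the parts. Call a part \emph{trivial} if it consists of a single anchor. At most $M$ parts contain a token, so the nontrivial parts contain at most $p$ anchors.

Process in turn each nontrivial part that contains an anchor. Let it have tokens $T$ and anchors $S$, and let $U$ be the set of anchors currently in the other nontrivial parts. If $T$ is empty, let $\tau$ be empty. Otherwise let $\bar\tau$ be the centroid of $T$, with weight $w(T)$. Choose a summary $\tau$ with weight in $[w(T),(1+\eta)w(T)]$ and with $w(T)\|\tau-\bar\tau\|^2\le\eta^2\Delta(T)$. It exists by (\ref{eq:inaba}), taking $y$ to be the heaviest token of $T$.

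Lemma \ref{lem:rep} gives a selected set $S'$, disjoint from $U$, with $|S'|=|S|$ and $\Delta(S'\cup\tau)\le\Delta(S\cup\tau)$. Replace the part by $T\cup S'$. The anchors of $S'\setminus S$ come from trivial parts, and those of $S\setminus S'$ become trivial parts. So the number of parts is unchanged, as is the number of anchors in nontrivial parts.

We check that $\Delta(T\cup S')\le(1+O(\eta))\Delta(T\cup S)$. This is clear if $T$ is empty. Otherwise (\ref{eq:axis}) gives $\Delta(T\cup S)=\Delta(T)+\Delta(S\cup\bar\tau)$, and likewise for $S'$. Moving a point of weight $v$ by a distance $\ell$ changes $\sqrt\Delta$ by at most $\ell\sqrt v$. Multiplying a weight by a factor in $[1,1+\eta]$ multiplies $\Delta$ by a factor in the same range. Hence
\[
\sqrt{\Delta(S'\cup\bar\tau)}\le\sqrt{1+\eta}\,\Big(\sqrt{\Delta(S\cup\bar\tau)}+\eta\sqrt{\Delta(T)}\Big)+\eta\sqrt{\Delta(T)} .
\]
Squaring and adding $\Delta(T)$ gives the required bound.

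At the end, every frozen anchor forms a trivial part. The centroids of the parts, once completed, are a witness that contains $A_f$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:extra}]
Use version (b), so that $M=O_\eps(h\log n)$, and freeze anchors by Lemma \ref{lem:freeze}. For some $c=c(\eps)$, both $M+|A\setminus A_f|$ and the number of points of each $X_r$ are at most $(2h\log n)^c$. Put $\delta=1/(8c)$.

Suppose first that $h\ge\max(\sqrt{\log n},\eta^{-2})$. Then each $X_r$ has $N\le h^{4c}$ points. The given algorithm therefore opens at most $N^\delta\le\sqrt h\le\eta h$ extra centers. Lemma \ref{lem:layers}(ii) applies to its output, and we finish as in the proof of Theorem \ref{thm:main}.

Otherwise $h$ is small, and we do not need the given algorithm. Consider the set $\tilde C$ that Lemma \ref{lem:canon} produces from a witness containing $A_f$. It has at most $k+O(\eta h)$ centers, and by Lemmas \ref{lem:tokens} and \ref{lem:contract} it costs at most $\OPT+O(\eta\Lambda)$ on $X$. It is obtained from $A$ by deleting at most $Lh$ non-frozen anchors and adding at most $Lh$ averages of $1/\eta$ tokens or non-frozen anchors.

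There are $(2h\log n)^{O_\eps(h)}$ sets of this form. This is polynomial in $n$, because $h<\max(\sqrt{\log n},\eta^{-2})$. We enumerate these sets, reduce each to at most $k$ centers by Lemma \ref{lem:slack}, and return the best. Its cost is at most $(1+\eps)\OPT$.
\end{proof}

\end{document}
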